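# Sharing Cache in Space and Time: The Optimal Randomized Core for Monotone Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A group of tenants that owns a fraction of a shared cache can read its entitlement in two ways: the whole cache for a fraction of the time, or a fraction of the cache all the time. Kunjir, Fain, Munagala and Babu showed that proportional fairness lies in the core under the first reading. Under the second, it can lose a factor of $N$ with $N$ tenants.

We determine how well both entitlements can be met at once, in expected utility, for indivisible views and arbitrary monotone utilities. We allow a group to deviate to any lottery over feasible configurations whose expected size is within its share. For every $\beta\ge2$, we construct a Pareto-efficient lottery that never overfills the cache, is a $\beta$-approximate core against all such deviations, and is a $\beta/(\beta-1)$-approximate core in the original sense. No better pair of factors holds for all instances. The guarantee of proportional fairness is the limit $\beta\to\infty$. For equal weights, both factors can be attained within $1+\epsilon$ using polynomially many calls to a welfare maximization subroutine and to a stronger, thresholded version of it.

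## 1. Introduction

Data-parallel clusters speed up queries by keeping datasets, or *views*, in memory. A cached view serves many tenants at once. Views are indivisible, and they are often complements, since a query may gain nothing until all its inputs are cached.

The ROBUS platform [11] handles this by caching a random set of views. Its main fairness theorem says that the *proportionally fair* (PF) lottery lies in the core: no group holding a fraction $\tau$ of the total weight can improve on it by taking the entire cache with probability $\tau$.

**Is a Share of Time as Good as a Share of Space?** Consider a cache of size $1$ and $N$ tenants of equal weight, with the utilities in Table 1. The two views do not fit together. Take $N=100$.

| Tenant | View $R$ (size $1$) | View $P$ (size $1/N$) |
|---|---|---|
| $1,\dots,N-1$ | 1 | 0 |
| $N$ | 0 | 1 |

*Table 1: One tenant needs a small view, and the others need the whole cache.*

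**Scenario 1:** The cache is statically partitioned. Tenant $N$ always has her view, and the other tenants get nothing.

**Scenario 2:** The cluster adopts PF, which caches $R$ with probability $0.99$. Tenant $N$ keeps only $1\%$ of her earlier utility. Every allocation in the core of [11] treats her this way.

**A better scenario:** Cache $P$ with probability $0.1$ and $R$ otherwise. Tenant $N$ gains a factor of ten over PF, and the others lose less than a tenth of their utility.

Such a compromise is easy to find here. In general, interests overlap, and a group can mix the two kinds of sharing, holding a small view most of the time and a large one occasionally. This leads to the question we study.

> *How well can one lottery protect every group of tenants against every way of spending its share of space and time?*

### Our Contributions

Our results assume only that utilities are monotone and that an empty cache is worth nothing. All guarantees concern expected utility, while the cache capacity is respected in every outcome.

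- In Section 3.1, we define the $\beta$-*space-time core*, in which a group may use any lottery whose expected size is at most its share. We call the core of [11], relaxed by a utility factor $\alpha$, the $\alpha$-*time core*. We show that a guarantee of both for all instances requires
$$\beta\ge 2\qquad\text{and}\qquad \frac1\alpha+\frac1\beta\le1 .$$

- In Section 3.2, we prove our main result: these conditions are also sufficient (Theorem 2). In particular, the $2$-space-time core is never empty, however strong the complementarities. Also, giving up a factor $1+\epsilon$ in the guarantee of [11], for $0<\epsilon\le1$, replaces the factor $N$ above by $1+1/\epsilon$ for all groups at once.

- In Section 4, we attain both factors within $1+\epsilon$ by local search. For equal weights, this takes $O(N^3/\epsilon^6)$ calls to the WELFARE subroutine of [11] and $O(N/\epsilon^3)$ calls to a stronger subroutine, SURPLUS.

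Section 5 compares these results with later work on the core and credits the ideas we borrow.

## 2. The ROBUS Setting

We consider one batch of queries. There are finitely many views, each of positive size, and the cache has size $1$. Let $s(S)$ be the total size of a set $S$ of views. A *configuration* is a set $S$, possibly empty, with $s(S)\le1$.

Tenant $i\in\{1,\dots,N\}$ has weight $\lambda_i>0$, where $\sum_i\lambda_i=1$. We write $\lambda(T)=\sum_{i\in T}\lambda_i$ and $\lambda_{\min}=\min_i\lambda_i$. Her utility $U_i$ is defined on configurations. It satisfies $U_i(\emptyset)=0$, and it is *monotone*: $U_i(S)\le U_i(S')$ whenever $S\subseteq S'$. As in [11], $U_i^*=\max_SU_i(S)$ is taken to be positive.

An *allocation* $\mathbf x$ is a probability distribution over configurations. We write $U_i(\mathbf x)$ and $s(\mathbf x)$ for expected utility and expected size, and $U(\cdot)$ for the vector of all $N$ utilities. Vector inequalities are coordinatewise, and $z^+=\max(z,0)$. The set of attainable utility guarantees is
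$$K=\{u\ge0:\ u\le U(\mathbf x)\text{ for some allocation }\mathbf x\}.$$
It is compact and convex, and it contains a strictly positive vector. PF maximizes $\sum_i\lambda_i\ln u_i$ over $K$.

## 3. Fairness in Space and Time for a Single Batch

### 3.1 Two Notions of Core

**Definition 1.** Let $T$ be a nonempty set of tenants. An allocation $\mathbf y$ is a *time deviation* for $T$ if it is nonempty with probability at most $\lambda(T)$. It is a *space-time deviation* for $T$ if $s(\mathbf y)\le\lambda(T)$.

**Definition 2.** Let $\gamma\ge1$. An allocation $\mathbf x$ lies in the $\gamma$-*time core* if no set $T$ has a time deviation $\mathbf y$ with $U_i(\mathbf y)\ge\gamma U_i(\mathbf x)$ for all $i\in T$, at least one inequality being strict. The $\gamma$-*space-time core* is defined in the same way using space-time deviations.

The $1$-time core is the randomized core of [11]. Space-time deviations include all time deviations, as well as every use of a static partition of size $\lambda(T)$. We first show what cannot be achieved.

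**Theorem 1.** *Let $\alpha,\beta\ge1$ be real numbers such that every instance has an allocation in both the $\alpha$-time core and the $\beta$-space-time core. Then $\beta\ge2$ and $1/\alpha+1/\beta\le1$. This holds even if weights are equal and each tenant values a single view.*

*Proof.* Let two tenants have utility $1$ for different views, of sizes $1/2$ and $(1+\xi)/2$, where $0<\xi\le1$. The views do not fit together. The tenants have individual space-time deviations worth $1$ and $1/(1+\xi)$. Hence $\beta\ge1+1/(1+\xi)$, and $\xi\to0$ gives $\beta\ge2$.

Next take Table 1, and let $x_R,x_P$ be the probabilities of caching the two views. The first $N-1$ tenants have a time deviation worth $1-1/N$ to each of them, so $\alpha x_R\ge1-1/N$. Tenant $N$ can afford $P$ permanently, so $\beta x_P\ge1$. Since $x_R+x_P\le1$,
$$\frac{1-1/N}{\alpha}+\frac1\beta\le1. \tag{1}$$
Now let $N\to\infty$. ∎

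By (1), insisting on the exact time core forces $\beta\ge N$.

### 3.2 Bargaining with a Disagreement Point

Our main result matches Theorem 1.

**Theorem 2.** *Consider any instance with monotone utilities. Let $\beta\ge2$ and $\alpha=\beta/(\beta-1)$. There is a Pareto-efficient allocation $\mathbf x$ in both the $\beta$-space-time core and the $\alpha$-time core. Moreover,*
$$\sum_i\lambda_i\frac{U_i(S)}{U_i(\mathbf x)}\le\alpha\qquad\text{for every configuration }S. \tag{2}$$

Fix $\beta\ge2$. We replace the PF objective by
$$\sum_i\lambda_i\ln(\beta u_i-t_i),$$
which is Nash bargaining with disagreement point $t/\beta$. The work lies in choosing the thresholds $t$.

Given $u\in K$ and $t\ge0$ with $\beta u>t$, we use the following notation throughout:
$$w_i=\frac{\lambda_i}{\beta u_i-t_i},\qquad h=\max_S\,w\cdot U(S)=\max_{v\in K}\,w\cdot v,\qquad F=w\cdot t .$$
Since $\sum_i\lambda_i=1$, we have $\beta\,w\cdot u=1+F$.

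**A Certificate for Both Cores.** Think of $w_i(U_i(S)-t_i)^+$ as the price tenant $i$ pays for $S$. The first lemma shows that it suffices for these prices to sum to at most the size of $S$, and for $h$ to be small.

**Lemma 1.** *Let $u,t,w,h$ be as above, and let $\mathbf x$ be an allocation with $U(\mathbf x)\ge u$.*

*(a) We have $\sum_i\lambda_iU_i(S)/U_i(\mathbf x)\le\beta h$ for every $S$, and $\mathbf x$ lies in the $\beta h$-time core.*

*(b) Suppose that $\kappa\ge1$, $\eta\ge0$, and*
$$\sum_iw_i(U_i(S)-t_i)^+\le\kappa\,(s(S)+\eta)\qquad\text{for every }S.$$
*Then $\mathbf x$ lies in the $\kappa'\beta$-space-time core, where $\kappa'=\kappa(1+\eta/\lambda_{\min})$.*

*Proof.* (a) The inequality follows from $\lambda_i/U_i(\mathbf x)\le\lambda_i/u_i\le\beta w_i$. Average it over a time deviation $\mathbf y$ of $T$, noting that the empty configuration contributes zero. This gives
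$$\sum_{i\in T}\lambda_i\frac{U_i(\mathbf y)}{U_i(\mathbf x)}\le\beta h\,\lambda(T).$$
So the ratios cannot all be at least $\beta h$ with one of them larger.

(b) Average the hypothesis over a space-time deviation $\mathbf y$ of $T$:
$$\sum_{i\in T}w_i(U_i(\mathbf y)-t_i)\le\kappa(\lambda(T)+\eta)\le\kappa'\lambda(T)=\kappa'\sum_{i\in T}w_i(\beta u_i-t_i).$$
Since $\kappa'\ge1$ and $t\ge0$, we obtain $\sum_{i\in T}w_i\big(U_i(\mathbf y)-\kappa'\beta U_i(\mathbf x)\big)\le0$. All $w_i$ are positive, so $\mathbf y$ does not block $\mathbf x$. ∎

**Thresholds from Lists.** Fix $\delta\in(0,1/5]$ and set
$$p=\delta/4,\qquad \eta=\delta\lambda_{\min},\qquad \zeta=p\delta\eta/4 .$$
Note that $\zeta\le\eta<1$.

A *list* $L$ is a finite multiset of nonempty configurations, called its *entries*. Copies of a configuration count as different entries. Let $G$ contain each entry independently with probability $p$, and define
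$$Z_i=\max_{g\in G}U_i(g),\qquad t_i(L)=\mathbb E Z_i,\qquad a(L)=p\sum_{g\in L}s(g),\qquad c(L)=\max_{g\in L}s(g).$$
Empty maxima are zero. We drop the argument $L$ when it is clear. Each tenant is credited only with her best sampled entry, so complementarities between different entries play no role in the analysis.

**Definition 3.** A list is *admissible* if $a+2c\le1$.

The entries in $G$ need not fit in the cache together. The next lemma repairs this by standard dependent rounding [1, 17]. For $q\in[0,1]$, let $Z_i^q$ be defined like $Z_i$, with sampling probability $qp$.

**Lemma 2.** *If a configuration $S$ satisfies $s(S)+qa+c\le1$, then there is an allocation $\mathbf z$ with*
$$U_i(\mathbf z)\ge\mathbb E\max\{U_i(S),Z_i^q\}\qquad\text{for all }i.$$
*It can be sampled in time polynomial in $|L|$ and the number of views.*

*Proof.* Give each entry $g$ the value $\pi_g=qp$. While two entries $g,g'$ have values in $(0,1)$, replace these values by $\pi_g+\xi/s(g)$ and $\pi_{g'}-\xi/s(g')$. Here $\xi$ is one of the two endpoints of the interval on which both values stay in $[0,1]$, chosen at random so that $\mathbb E\xi=0$.

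Each step preserves $\sum_g\pi_gs(g)=qa$ and makes another value integral. For any set $H$ of entries, $\prod_{g\in H}(1-\pi_g)$ is concave in $\xi$: at most two factors vary, and if two do, their slopes have opposite signs. Hence the expectation of this product never increases.

Let $J$ consist of the entries with positive final value. At most one value is fractional, so $\sum_{g\in J}s(g)\le qa+c$. The final product equals $1$ whenever $J\cap H=\emptyset$, so
$$\Pr[J\cap H=\emptyset]\le(1-qp)^{|H|}.$$
Taking $H=\{g:U_i(g)>z\}$ for each $z\ge0$ shows that $\max_{g\in J}U_i(g)$ stochastically dominates $Z_i^q$.

Let $\mathbf z$ cache the union of $S$ and the entries of $J$. This union has size at most $1$, and monotonicity gives the claim. ∎

Taking $S=\emptyset$ and $q=1$ shows that $t(L)\in K$ for every admissible $L$. For such a list, define
$$B(L)=\max\Big\{\sum_i\lambda_i\ln(\beta u_i-t_i(L)):\ u\in K,\ \beta u>t(L)\Big\}.$$
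The program is feasible: for any positive $v\in K$, the point $u=(v+t)/2$ lies in $K$ and satisfies
$$\beta u-t\ge\beta v/2. \tag{3}$$
The maximum is attained because $K$ is compact and the objective tends to $-\infty$ as any argument of a logarithm tends to zero.

Call a feasible $u$ *accurate* for $L$ if $\beta(h-w\cdot u)\le\zeta$, or equivalently,
$$\beta h\le1+F+\zeta. \tag{4}$$
The maximizer is accurate, since its first-order condition is $h=w\cdot u$. As $t\in K$, we have $F\le h$. Thus every accurate $u$ satisfies
$$h\le\frac{1+\zeta}{\beta-1}. \tag{5}$$

**Adding and Deleting Entries.** Fix an admissible $L$ and an accurate $u$. The marginal value of a configuration $S$ is
$$M(S)=\sum_iw_i\,\mathbb E(U_i(S)-Z_i)^+ .$$
Write $L+S$ and $L-g$ for adding and deleting one entry. With $w$ held fixed,
$$w\cdot\big(t(L+S)-t(L)\big)=pM(S),\qquad w\cdot\big(t(L)-t(L-g)\big)=\frac{p}{1-p}M(g). \tag{6}$$
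The first identity follows by conditioning on whether the new entry is sampled. For the second, let $Z_i^{-g}$ be the maximum over the sampled entries other than $g$, and put $m=\mathbb E(U_i(g)-Z_i^{-g})^+$. Then $t_i(L)-t_i(L-g)=pm$, while $\mathbb E(U_i(g)-Z_i)^+=(1-p)m$.

**Definition 4.** An entry $g$ is *weak* if $M(g)<(1+\delta)(s(g)+\eta)$. A configuration $S$ is *violated* if
$$\sum_iw_i(U_i(S)-t_i)^+>(1+3\delta)(s(S)+\eta).$$

A violated $S$ is nonempty, and Jensen's inequality gives $M(S)>(1+3\delta)(s(S)+\eta)$. The next lemma is the central step. Once the weak entries are gone, there is always room for a violated configuration.

**Lemma 3.** *Let $L$ be admissible and let $u$ be accurate for $L$. If no entry is weak and $S$ is violated, then $L+S$ is admissible.*

*Proof.* We proceed in four steps.

*Step 1: The value of the list exceeds its expected size.* In every outcome, $Z_i\ge\sum_{g\in L}(Z_i-Z_i^{-g})$, because at most one term is nonzero and that term is at most $Z_i$. Take expectations, sum with weights $w_i$, and use (6). As no entry is weak,
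$$F\ge\frac p{1-p}\sum_{g\in L}M(g)\ge(1+\delta)a. \tag{7}$$

*Step 2: Valuable configurations that fit are small.* Say that a configuration $S'$ *fits* if $s(S')+a+c\le1$. In that case, Lemma 2 with $q=1$ gives $F+M(S')\le h$. By (4) and $\beta\ge2$, we have $2h\le1+F+\zeta$, and hence $F+2M(S')\le1+\zeta$. If also $M(S')\ge(1+\delta)(s(S')+\eta)$, then
$$F+2(1+\delta)s(S')\le1+\zeta-2\eta\le1-\zeta. \tag{8}$$
A largest entry of $L$ fits by admissibility, and it is not weak. Therefore
$$F+2(1+\delta)c\le1-\zeta. \tag{9}$$
This also holds for the empty list, where $F=c=0$. Combining (9) with $2h\le1+F+\zeta$ yields
$$h\le1-c. \tag{10}$$

*Step 3: The violated configuration fits.* Suppose that $S$ does not fit. We show that $M(S)\le s(S)$, which contradicts violation.

If $s(S)\ge1-c$, then $M(S)\le w\cdot U(S)\le h\le s(S)$ by (10).

Otherwise $0<1-c-s(S)<a$. Set $q=(1-c-s(S))/a$, so that Lemma 2 applies to $S$ and $q$. Generate $Z_i^q$ by keeping each member of $G$ independently with probability $q$. Then $Z_i^q\le Z_i$. Also $\mathbb EZ_i^q\ge qt_i$, since the best entry of $G$ for tenant $i$ survives with probability $q$. Using Lemma 2, (7) and (10),
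$$\begin{aligned}
M(S)&\le\sum_iw_i\,\mathbb E(U_i(S)-Z_i^q)^+\\
&=\sum_iw_i\,\mathbb E\max\{U_i(S),Z_i^q\}-\sum_iw_i\,\mathbb EZ_i^q\\
&\le h-qF\ \le\ 1-c-qa\ =\ s(S).
\end{aligned}$$

*Step 4: The new list is admissible.* By Step 3, inequality (8) applies to $S$. Let $c'=\max\{c,s(S)\}$. Then (7), (8) and (9) give $(1+\delta)(a+2c')\le1$. Hence
$$a(L+S)+2c(L+S)=a+p\,s(S)+2c'\le\frac1{1+\delta}+\frac\delta4\le1.\qquad∎$$

**The Potential.** We choose the list to *minimize* the bargaining value plus a charge for space:
$$\Phi(L)=B(L)+(1+2\delta)\,p\sum_{g\in L}(s(g)+\eta).$$

**Lemma 4.** *Let $L$ be admissible and let $u$ be accurate for $L$.*

*(a) If $g$ is weak, then $L-g$ is admissible and $\Phi(L-g)\le\Phi(L)-\zeta$.*

*(b) If no entry is weak and $S$ is violated, then $L+S$ is admissible and $\Phi(L+S)\le\Phi(L)-\zeta$.*

*(c) $\Phi(L)\ge\Phi(\emptyset)-\ln2$.*

*Proof.* Let $L'$ be admissible, let $t'=t(L')$, and let $v$ attain $B(L')$. Using $\ln z\le z-1$ and (4),
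$$B(L')-B(L)\le\sum_i\lambda_i\ln\frac{\beta v_i-t_i'}{\beta u_i-t_i}\le\beta h-w\cdot t'-1\le\zeta+w\cdot(t-t'). \tag{11}$$

(a) Deleting an entry increases neither $a$ nor $c$. Our choice of parameters gives $(1+\delta)/(1-p)\le1+3\delta/2$. By (6) and (11), the change in $\Phi$ is at most
$$\zeta+p\,(s(g)+\eta)\Big(\frac{1+\delta}{1-p}-1-2\delta\Big)\le\zeta-\frac{p\delta\eta}2=-\zeta .$$

(b) Admissibility is Lemma 3. By (6) and (11), the change in $\Phi$ is at most
$$\zeta-pM(S)+(1+2\delta)\,p\,(s(S)+\eta)\le\zeta-p\delta\eta\le-\zeta .$$

(c) Apply (3) with $v$ attaining $B(\emptyset)$. This gives $B(L)\ge B(\emptyset)-\ln2$, and the charge for space is nonnegative. ∎

*Proof of Theorem 2.* Views have positive sizes, so for each $\delta$ there are finitely many admissible lists. Choose one that minimizes $\Phi$, and let $u$ attain $B(L)$. By Lemma 4(a), no entry is weak. By Lemma 4(b), no configuration is violated.

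Now let $\delta\to0$ along a sequence on which $(u,t)\in K\times K$ converges. By (5), $w_iU_i^*\le h\le2$, so $\beta u_i-t_i\ge\lambda_iU_i^*/2$ throughout. Thus the limit satisfies $\beta u>t$, and $w$ and $h$ converge as well. In the limit,
$$\beta h\le\alpha\qquad\text{and}\qquad\sum_iw_i(U_i(S)-t_i)^+\le s(S)\quad\text{for all }S.$$

Among allocations with $U(\mathbf x)\ge u$, choose one that maximizes $\sum_iU_i(\mathbf x)$. It is Pareto-efficient. Lemma 1, with $\kappa=1$ and $\eta=0$, gives (2) and both core properties. ∎

### 3.3 Discussion

**Sharing Incentive.** Applied to a single tenant, Theorem 2 gives her at least $1/\beta$ of her best utility in a private partition of size $\lambda_i$. It also gives her at least $\lambda_iU_i^*/\alpha$.

**Relation to PF.** By (2) and Jensen's inequality, the weighted geometric mean of the utilities is within a factor $\alpha$ of its maximum. As $\beta\to\infty$, the utilities stay bounded away from zero, and any limit point of our allocations satisfies (2) with $\alpha=1$. This is the optimality condition of PF. Since the PF utility vector is unique, we recover the core theorem of [11] for monotone utilities.

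**A Minimum View Size.** The trade-off improves when no view is very small.

**Lemma 5.** *If every view has size at least $\sigma$, then Theorem 2 holds with $\alpha=\max\{1,\ (1-\sigma)\beta/(\beta-1)\}$.*

*Proof.* Consider the minimizing list for a given $\delta$. If it is empty, (4) gives $\beta h\le1+\zeta$.

Otherwise, a largest entry $g$ fits and is not weak. As in Step 2 of Lemma 3, $F\le h-M(g)\le h-\sigma-\zeta$. Now (4) gives $(\beta-1)h\le1-\sigma$. Use these bounds on $\beta h$ when passing to the limit. ∎

For $\sigma=1/N$ and $2\le\beta\le N$, this meets the lower bound (1) with equality.

**Summary of Fairness Properties.** Table 2 lists worst-case factors for equal weights. The factor $N$ for PF follows from (1) together with its guarantee $U_i(\mathbf x)\ge U_i^*/N$. Static partitioning has no finite factor, by Scenario 1.

| Policy | Time core | Space-time core | Pareto-efficient |
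|---|---|---|---|
| Static partitioning | unbounded | unbounded | no |
| Proportional fairness [11] | $1$ | $N$ | yes |
| Theorem 2, for $0<\epsilon\le1$ | $1+\epsilon$ | $1+1/\epsilon$ | yes |
| Theorem 2, with $\beta=2$ | $2$ | $2$ | yes |

*Table 2: Approximation factors of the policies.*

## 4. Approximately Computing the Allocations

There can be exponentially many configurations, so we access them through subroutines.

**Definition 5.** For vectors $w,t\ge0$:

- WELFARE$(w)$ returns a configuration maximizing $\sum_iw_iU_i(S)$.
- SURPLUS$(w,t)$ returns a configuration maximizing $\sum_iw_i(U_i(S)-t_i)^+-s(S)$.

Both also report the size and utility vector of the returned configuration.

WELFARE is the subroutine assumed in [11], up to a rescaling of the weights. SURPLUS is an additional assumption. If utilities are sums over queries that need all their inputs cached, as in [11], both are integer programs, and the thresholds cost one extra binary variable per tenant. We assume both subroutines are exact, and we count real arithmetic operations at unit cost.

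**Frank–Wolfe Method.** To solve the bargaining programs, we use the following special case of a result of Zhao and Freund.

**Theorem 3** ([19]). *Let $X\subset\mathbb R^N$ be compact and convex, let $\theta_i\ge1$, and put $\Theta=\sum_i\theta_i$. Consider maximizing $\sum_i\theta_i\ln r_i$ over $X$, starting from a positive point of $X$ whose value is within $D$ of the optimum. For $\xi>0$, within $O\big((D+\Theta)\ln(2+D)+\Theta^2/\xi\big)$ iterations, the Frank–Wolfe method with adaptive steps finds a positive $r\in X$ such that*
$$\max_{r'\in X}\sum_i\theta_i\frac{r_i'-r_i}{r_i}\le\xi .$$
*Each iteration solves this linear maximization at the current point, and moves to a convex combination of that point and the maximizer.*

Let $\Lambda=1/\lambda_{\min}$. Then $\Lambda\ge N$, with equality for equal weights.

**Theorem 4.** *Consider any instance with monotone utilities. Let $\beta\ge2$, $\alpha=\beta/(\beta-1)$ and $0<\epsilon\le1$. Algorithm 1 outputs a sampler for an allocation in both the $(1+\epsilon)\beta$-space-time core and the $(1+\epsilon)\alpha$-time core. It makes $O(\Lambda/\epsilon^3)$ calls to SURPLUS and $O(\Lambda^3/\epsilon^6)$ calls to WELFARE. The remaining work, including drawing a sample, is polynomial in $\Lambda$, $1/\epsilon$ and the number of views.*

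**Algorithm 1: Local Search over Lists**

1. Set $\delta=\epsilon/5$, define $p,\eta,\zeta$ as in Section 3.2, and let $L=\emptyset$.
2. Compute $t=t(L)$, an accurate $u$, and its weights $w$. Keep $u$ as an explicit convex combination of $t$ and vectors $U(S)$.
3. If some entry is weak, delete it and go to Step 2.
4. Let $S=$ SURPLUS$\big(w/(1+3\delta),\,t\big)$. If $S$ is violated, add it to $L$ and go to Step 2.
5. Output the mixture that represents $u$. Implement its component $t$ by Lemma 2, using the empty configuration and $q=1$.

*Proof.* We check termination, correctness and the cost of Step 2.

**Number of Rounds.** By Lemma 4, the list stays admissible, each update lowers $\Phi$ by at least $\zeta$, and the total decrease is at most $\ln2$. So there are $O(1/\zeta)=O(\Lambda/\epsilon^3)$ rounds. This also bounds $|L|$ and the number of calls to SURPLUS.

**Correctness.** A configuration is violated exactly when its objective value in Step 4 exceeds $\eta$. Hence none is violated at termination. By Lemma 2, the output satisfies $U(\mathbf x)\ge u$. Lemma 1(b) gives the space-time factor
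$$(1+3\delta)(1+\delta)\beta\le(1+\epsilon)\beta .$$
Lemma 1(a) and (5) give the time factor $(1+\zeta)\alpha\le(1+\epsilon)\alpha$.

**Computing Thresholds.** Order the entries as $g_1,g_2,\dots$ by decreasing utility to tenant $i$. Then
$$t_i(L)=\sum_kp(1-p)^{k-1}U_i(g_k).$$
The values $M(g)$ needed in Step 3 follow from (6).

**Finding an Accurate Point.** Use $N$ initial calls to WELFARE to find configurations $S_j$ with $U_j(S_j)=U_j^*$. In each round, apply Theorem 3 with
$$X=\beta K-t,\qquad\theta_i=\Lambda\lambda_i,\qquad\Theta=\Lambda,\qquad\xi=\Lambda\zeta .$$
At $r=\beta u-t$, its stopping condition reads $\Lambda\beta(h-w\cdot u)\le\Lambda\zeta$, which is accuracy. Each linear maximization has positive coefficients, so one call to WELFARE solves it.

Start from
$$u^0=\tfrac12t+\tfrac12\sum_j\lambda_jU(S_j).$$
All iterates are then convex combinations of the form required in Step 2. By (3), $\beta u_i^0-t_i\ge\beta\lambda_iU_i^*/2$, while every $r\in X$ has $r_i\le\beta U_i^*$. So we may take $D=\Lambda\ln(2\Lambda)$. A round therefore makes
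$$O\big(\Lambda\ln^2(2\Lambda)+\Lambda/\zeta\big)=O(\Lambda^2/\epsilon^3)$$
calls to WELFARE. Multiplying by the number of rounds completes the proof. ∎

## 5. Related Work

**Fair cache sharing.** The model, the time core and the WELFARE subroutine are due to Kunjir et al. [11]. Lemma 1(a) adapts their proof. FairRide [14] and OpuS [18] study isolation guarantees for individual users of a shared cache, together with incentives. Our focus is on groups and on complementary, indivisible views, and we do not treat incentives.

**Divisible public goods.** For monotone concave utilities, Lindahl equilibria give core outcomes [6]. Convex programs compute them in important special cases [5, 10]. Pyne and Verma [13] compute an $e/(e-1)$-approximate core for monotone concave utilities, improving the factor $2$ of [12]. These results concern fractional outcomes, which need not be implementable by a lottery that always fits in the cache.

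Rounding a fractional core outcome is a natural route to some constant $\beta$. For additive utilities, standard knapsack rounding already gives $\beta=2$, and we do not claim that case as new. To our knowledge, neither the optimal factor for all monotone utilities nor the optimal trade-off with the time core was known.

**Indivisible public goods.** Deterministic core outcomes exist in approval-based committee elections [3], and up to one project for additive utilities [15]. Constant approximations, with an allowance of one extra project, exist for submodular utilities [12]. Aziz et al. [2] study fair lotteries under additive utilities.

The closest results for general monotone preferences are the stable lotteries of Cheng et al. [4], the $2$-approximately stable lotteries of Jiang, Munagala and Wang [9], and the randomized and $6.24$-approximate deterministic cores of Song and Nguyen [16]. These notions bound the *number* of agents who prefer an alternative, and their factors relax the group's budget. They do not by themselves bound expected utility. For example, let each tenant want a different view of size $1$. Always caching the first tenant's view meets these counting conditions, yet lies in no $\gamma$-time core.

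**Techniques.** Gul and Pesendorfer [8] relate Lindahl equilibria over lotteries to Nash bargaining with modified disagreement points, and the prices in Lemma 1(b) are of that kind. Pyne and Verma [13] use repeated Nash bargaining, with the allocation built so far as the disagreement point.

Sampling whole outcomes and merging them is used in [9, 16], and [16] applies dependent rounding for this purpose. Local search over independently sampled sets appears in [12], and an objective with a charge for cost appears in [15]. Local search on a smoothed Nash objective goes back at least to [7]. What we add is the minimization of the bargaining value over disagreement points, together with Lemma 3, which shows that capacity never obstructs this search when $\beta\ge2$.

## 6. Conclusion

For monotone utilities, the $\alpha$-time core and the $\beta$-space-time core can be guaranteed together exactly when $\beta\ge2$ and $1/\alpha+1/\beta\le1$. Proportional fairness is the limiting point of this trade-off, and the rest is reached by moving its disagreement point.

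Two questions remain. Our algorithm relies on exact WELFARE and SURPLUS subroutines, and it would be useful to know what weaker or approximate subroutines allow. Our results are also worst-case guarantees, and the policies have yet to be evaluated on a cluster.
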